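# REGULARITY OF COERCIVE EXTREMALS UNDER MULTI-TIME STATE CONSTRAINTS, AND TIGHT ARCS ROUGHER THAN THE GEHRING CLASP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth a bounded extremal control must be under state constraints $g(\omega,s_1,\dots,s_d,x(s_1),\dots,x(s_d))\le 0$, where each instant $s_j$ runs through the whole time interval and $\omega$ through a compact set. For $C^2$ data, if the control minimizes the Hamiltonian with quadratic growth, then it belongs to $W^{1,2}$ and hence to $C^{1/2}$. Conversely, every real $W^{1,2}$ function is a component of the optimal control of a strictly convex two-time problem satisfying Slater's condition. The exponent $1/2$ cannot be improved even for the problem of shortening arcs in $\mathbf R^3$ that have fixed ends and stay a unit distance apart. For every $k$ we construct a unique shortest system of $4k$ arcs whose tangent has, at an interior point, the exact Hölder exponent $2^k/(2^{k+1}-1)$. Thus, among links with constrained ends, the $C^{1,2/3}$ clasp does not have the worst regularity, as Cantarella, Fu, Kusner, Sullivan, and Wrinkle suggested it might.

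## 1. INTRODUCTION

The necessary conditions of Páles and Zeidan [8] cover state constraints that tie together several instants of time. Their example is a bound on the diameter of the trajectory. Another is the requirement that two paths keep apart as sets. We ask how smooth an optimal control has to be under such a constraint.

For constraints involving one instant much is known. Under convexity and smoothness assumptions, Hager [7] proved that the control is Lipschitz when the active constraints satisfy a linear independence condition. Galbraith and Vinter [6] weakened this to positive linear independence, and Bonnans [2] treated constraints of higher order. Continuity and Hölder continuity of normal extremals are studied in [4] and [1]. The exponent $1/2$ appears in [9], where it is caused by a moving control set.

For two instants, the closest work we know is that of Cantarella, Fu, Kusner, Sullivan, and Wrinkle [3] on the Gehring link problem: minimize the length of a link whose components stay at least a unit distance apart. They prove that critical links are $C^1$ with finite total curvature. They also construct a critical clasp, made of two arcs with constrained ends, which is only $C^{1,2/3}$. They suggest in [3, Section 1] that this may be the worst regularity of any critical curve.

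Our aim is to find the exact answer. Section 2 introduces coercive extremals, those whose control minimizes the Hamiltonian with quadratic growth. In Section 3 we prove that their controls lie in $W^{1,2}$, provided that the data are $C^2$, the control is bounded, and the instants vary freely. No rank condition is imposed. We then show that every $W^{1,2}$ function occurs.

The constraints used for that converse are tailored to the given function, so a natural constraint might still behave better. Sections 4 and 5 contain the main construction, which shows that the distance constraint does not. It produces shortest systems of arcs with fixed ends whose tangents have the Hölder exponents $2/3,\ 4/7,\ 8/15,\dots$. Whether closed links can be this rough is not decided here.

## 2. EXTREMALS OF PROBLEMS WITH MULTI-TIME CONSTRAINTS

For $s=(s_1,\dots,s_d)$ write $x(s):=(x(s_1),\dots,x(s_d))$. The problem $(\mathscr P)$ is to minimize $f(x(a),x(b))$ subject to

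- (i) $g(\omega,s,x(s))\le0$ for $(\omega,s)\in S:=E\times[a,b]^d$;
- (ii) $u(t)\in\Omega$ for a.e. $t\in[a,b]$;
- (iii) $\dot x(t)=K(t,x(t),u(t))$ for a.e. $t\in[a,b]$;
- (iv) $l(x(a),x(b))=0$.

Here $x:[a,b]\to\mathbf R^n$ is absolutely continuous, $u:[a,b]\to\mathbf R^m$ is bounded and measurable, $\Omega\subset\mathbf R^m$ is any set, and $E$ is a compact subset of a Euclidean space. Throughout we assume that

- $K$ is of class $C^2$, and $f$ and $l$ are of class $C^1$;
- $g(\omega,s,y)$ is real valued, and is continuous together with its first and second derivatives in $(s,y)$.

After an affine change of $\omega$, condition (i) is a constraint of the type in [8, Section 5], in which some instants serve only as parameters.

Fix an arc $(\hat x,\hat u)$ satisfying (i)–(iv). Then $\hat x$ is Lipschitz. A hat denotes evaluation along this arc. Put
$$S_0:=\{(\omega,s)\in S: g(\omega,s,\hat x(s))=0\},\qquad \beta_j(\omega,s):=\nabla_{y_j}g(\omega,s,\hat x(s)).$$
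A finite nonnegative Borel measure $\nu$ on $S_0$ determines two measures on $[a,b]$:
$$\varrho(B):=\sum_{j=1}^d\nu\{s_j\in B\},\qquad \pi(B):=\sum_{j=1}^d\int_{\{s_j\in B\}}\beta_j\,d\nu .$$

The arc is an *extremal* if there are such a $\nu$ and a function $p:\,]a,b[\,\to\mathbf R^n$ of bounded variation with
$$p(t)-p(t')=\int_t^{t'}\hat K_x^T(r)p(r)\,dr+\pi(]t,t'])\qquad(a<t<t'<b).\tag{1}$$
The extremal is *coercive* if, for some $c>0$, a.e. $t$, and all $v\in\Omega$,
$$p(t)\cdot\bigl[K(t,\hat x(t),v)-\hat K(t)\bigr]\ge c\,|v-\hat u(t)|^2 .\tag{2}$$

*Remarks.* 1. Let $\Omega$ be closed and convex with nonempty interior. By [8, Theorem 4], every local solution has nontrivial multipliers satisfying (1) and $p(t)\cdot\hat K_u(t)(v-\hat u(t))\ge0$ for $v\in\Omega$ and a.e. $t$. Suppose that $(\mathscr P)$ comes from a Bolza problem with dynamics affine in $u$ and running cost uniformly convex in $u$. If the multiplier of the cost is nonzero, then (2) follows.

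2. The index set cannot be an arbitrary compact set if we want continuous controls. The minimizer of $\int_{-1}^1\dot x^2\,dt$ with $x(\pm1)=0$ and $x(0)\ge1$ has a corner.

## 3. THE REGULARITY OF EXTREMAL CONTROLS

We use difference quotients together with the sign of a multiplier, an idea familiar from higher order variational inequalities (see Frehse [5]). Write $\Delta_hF(t):=F(t+h)-F(t)$.

**Lemma 1.** *There is a constant $M$ such that*
$$\beta_j(\omega,s)\cdot\bigl[\hat x(s_j+h)-2\hat x(s_j)+\hat x(s_j-h)\bigr]\le Mh^2$$
*whenever $(\omega,s)\in S_0$ and $s_j\pm h\in[a,b]$.*

*Proof.* Replace $s_j$ by $s_j\pm h$ in (i) and keep the other instants. Since $\hat x$ is Lipschitz, Taylor's formula gives, with a uniform $M$,
$$0\ge\pm h\,g_{s_j}(\omega,s,\hat x(s))+\beta_j\cdot[\hat x(s_j\pm h)-\hat x(s_j)]-Mh^2/2 .$$
Add the two inequalities. $\square$

**Lemma 2.** *Let $\eta\ge0$ be Lipschitz with compact support in $]a,b[$. Let $\varepsilon(h)$ be the essential supremum of $|\Delta_h\dot{\hat x}|$ on the closed $h$-neighbourhood of $\operatorname{supp}\eta$. Then there is a constant $C_\eta$ such that, for small $h>0$,*
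$$\int\eta(t)\,\pi(]t,t+h])\cdot\Delta_h\dot{\hat x}(t)\,dt\le h^2\Bigl(M\int\eta\,d\varrho+C_\eta\,\varepsilon(h)\Bigr).$$

*Proof.* By Fubini's theorem the left-hand side equals
$$\sum_j\int_{S_0}\beta_j\cdot\int_{s_j-h}^{s_j}\eta(t)\,\Delta_h\dot{\hat x}(t)\,dt\,d\nu .$$
Replacing $\eta(t)$ by $\eta(s_j)$ changes the inner integral by at most $\operatorname{Lip}(\eta)h^2\varepsilon(h)$. It then becomes $\eta(s_j)[\hat x(s_j+h)-2\hat x(s_j)+\hat x(s_j-h)]$, and Lemma 1 applies. $\square$

Let $\varrho'$ denote the density of the absolutely continuous part of $\varrho$.

**Theorem 1.** *Let $(\hat x,\hat u)$ be a coercive extremal of $(\mathscr P)$. Then $\hat u\in W^{1,2}$, and for some constant $C$,*
$$|\dot{\hat u}(t)|^2\le C(1+\varrho'(t))\quad\text{for a.e. }t.\tag{3}$$
*In particular, $\hat u$ has a representative in $C^{1/2}[a,b]$.*

*Suppose further that $\Omega=\mathbf R^m$ and that for each $\tau\in[a,b]$ there is $v\in\mathbf R^m$ such that*
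$$\beta_j(\omega,s)\cdot\hat K_u(\tau)v>0\quad\text{whenever }(\omega,s)\in S_0\text{ and }s_j=\tau.\tag{4}$$
*Then $\hat u$ is Lipschitz.*

*Remarks.* 1. Condition (4) is the analogue of the positive independence in [6]. It does not follow from Slater's condition, because a constraint can be relaxed through one of its other instants.

2. Consider the constraint $\operatorname{diam}z\le r$, with $r>0$, on a part $z$ of the state obeying $\dot z=u$. If $z(s)$ and $z(s')$ both have distance $r$ from $z(\tau)$, then $(z(\tau)-z(s))\cdot(z(\tau)-z(s'))\ge r^2/2$. Hence (4) holds, and coercive extremal controls are Lipschitz when $\Omega=\mathbf R^m$.

*Proof of Theorem 1.* Let $A\subset\,]a,b[$ be a set of full measure on which (ii), (iii), and (2) hold. Put $K_t(v):=K(t,\hat x(t),v)$. Take $t$ and $t'=t+h>t$ in $A$, and let $u,u',p,p'$ be the values of $\hat u$ and $p$ there. Adding (2) at $t$ and at $t'$ gives
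$$\begin{aligned}2c|u'-u|^2&\le p\cdot[K_t(u')-K_t(u)]-p'\cdot[K_{t'}(u')-K_{t'}(u)]\\&\le(p-p')\cdot[K_t(u')-K_t(u)]+Ch|u'-u| .\end{aligned}$$
By (1), $p-p'=\pi(]t,t'])+O(h)$. The last bracket is $O(|u'-u|)$, and it also equals $\Delta_h\dot{\hat x}(t)+O(h)$. Therefore
$$c|\Delta_h\hat u(t)|^2\le\pi(]t,t+h])\cdot\Delta_h\dot{\hat x}(t)+Ch\bigl(h+\varrho(]t,t+h])\bigr).$$
For fixed $h$ this holds for a.e. $t\in\,]a,b-h[$. Multiply by $\eta(t)/h^2$ and integrate. Since $h^{-1}\int\eta(t)\varrho(]t,t+h])\,dt\to\int\eta\,d\varrho$, Lemma 2 yields
$$\limsup_{h\to0+}\int\eta\,\frac{|\Delta_h\hat u|^2}{h^2}\,dt\le C\int\eta\,(dt+d\varrho)+\frac{C_\eta}{c}\limsup_{h\to0+}\varepsilon(h),\tag{5}$$
with $C$ independent of $\eta$.

The quantity $\varepsilon(h)$ is bounded, so (5) shows that $\hat u\in W^{1,2}_{\rm loc}(]a,b[)$. Then $\hat u$ and $\dot{\hat x}$ are continuous on $]a,b[$, whence $\varepsilon(h)\to0$. Using (5) again, we get $|\dot{\hat u}|^2dt\le C(dt+d\varrho)$ as measures on $]a,b[$. This proves (3) and $\hat u\in W^{1,2}$.

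Now assume (4) and $\Omega=\mathbf R^m$. Then (2) gives $\hat K_u^Tp=0$ on $A$. Fix $\tau$. By compactness we can scale $v$, and choose an interval $U\ni\tau$ open in $[a,b]$, so that $\beta_j(\omega,s)\cdot\hat K_u(t)v\ge1$ whenever $(\omega,s)\in S_0$ and $t,s_j\in U$. For $t<t'$ in $A\cap U$, (1) gives
$$\begin{aligned}\varrho(]t,t'])&\le\pi(]t,t'])\cdot\hat K_u(t)v\\&=p(t')\cdot[\hat K_u(t')-\hat K_u(t)]v+O(t'-t)\le C\int_t^{t'}(1+|\dot{\hat u}|)\,dr .\end{aligned}$$
So $\varrho'\le C(1+|\dot{\hat u}|)$ a.e. on $U$, and (3) bounds $\dot{\hat u}$ there. Finitely many such intervals cover $[a,b]$. $\square$

Without (4), the class $W^{1,2}$ is exact.

**Theorem 2.** *For every $v\in W^{1,2}([0,1],\mathbf R)$ there are a compact set $E\subset\mathbf R^3$ and a number $\Lambda>0$ with the following property. The problem of minimizing*
$$J(x):=\tfrac12\int_0^1|u|^2dt+\tfrac12|x(0)|^2+v(0)x_1(0)-v(1)x_1(1)+\Lambda x_2(0)$$
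*subject to $\dot x=u\in\mathbf R^2$ and*
$$\omega_1x_1(s_1)-s_1^2+\omega_2s_1+\omega_3\le x_2(s_2)\qquad(\omega\in E,\ s\in[0,1]^2)\tag{6}$$
*has a unique solution. This solution is a coercive extremal, and its control is $(v,0)$.*

*Remark.* The problem is strictly convex, and (6) holds strictly when $x_1=0$ and $x_2$ is a large constant. Thus convexity and Slater's condition guarantee neither a Hölder exponent above $1/2$ nor $\hat u\in W^{1,q}$ for any $q>2$.

*Proof of Theorem 2.* Put $z(t):=\int_0^tv$ and $\kappa:=\dot v$, extended by zero. Let $\kappa^*$ be the uncentered Hardy–Littlewood maximal function of $\kappa$. Then $\kappa^*\in L^2$, and $|\kappa|\le\kappa^*<\infty$ on a Borel set $A\subset[0,1]$ of full measure [10, Chapter I]. On $A$ define
$$\lambda:=1+(\kappa^*)^2,\qquad\varphi:=\kappa/\lambda,$$
and let $\Lambda:=\int_0^1\lambda$. We have $|\varphi|\le1$ and $|\varphi|\kappa^*\le1$. Since $|v(t)-v(r)|\le\kappa^*(r)|t-r|$, it follows that
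$$\varphi(r)\bigl[z(t)-z(r)-v(r)(t-r)\bigr]-(t-r)^2\le0\qquad(r\in A,\ t\in[0,1]),$$
with equality at $t=r$. The left-hand side has the form $\omega_1z(t)-t^2+\omega_2t+\omega_3$, where $\omega=\omega(r)$ is bounded and $\omega_1=\varphi(r)$. Let $E$ be the closure of $\omega(A)$. Then $\hat x:=(z,0)$ satisfies (6).

If $\hat x+\xi$ also satisfies (6), the choice $\omega=\omega(r)$, $s=(r,0)$ gives $\varphi(r)\xi_1(r)\le\xi_2(0)$. Multiplying by $\lambda$ and integrating, we get $\int\kappa\xi_1\le\Lambda\xi_2(0)$. Integration by parts gives
$$J(\hat x+\xi)-J(\hat x)=\tfrac12\int|\dot\xi|^2+\tfrac12|\xi(0)|^2+\Lambda\xi_2(0)-\int\kappa\xi_1,$$
which is positive unless $\xi=0$.

Finally, adjoin the state $x_0$ with $\dot x_0=|u|^2/2$. Then (1) and (2) hold with $p=(1,-v,0)$, $c=1/2$, and $\nu$ the image of $\lambda\,dr$ under $r\mapsto(\omega(r),r,0)$. $\square$

## 4. CHAINS OF CURVES IN CONTACT

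In this section we construct the curves needed for the main result. They lie one above another, and a compressive force passes through the whole stack. Consecutive curves are alternately perpendicular and parallel at the initial point. Each perpendicular crossing will concentrate the force on a much shorter piece of the next curve.

Fix $k\ge1$ and put $N:=2k-1$. Let $e_1,e_2,e_3$ be the standard basis of $\mathbf R^3$. For $0\le j\le N$ define
$$(h_j,h_j^\perp):=\begin{cases}(e_1,e_2)&\text{if }\lceil j/2\rceil\text{ is even},\\(e_2,e_1)&\text{if }\lceil j/2\rceil\text{ is odd}.\end{cases}$$
Thus $c_j:=h_j\cdot h_{j+1}$ is $0$ for even $j$ and $1$ for odd $j$. We look for $\mathbf R^3$-valued functions $\gamma_j,T_j$ and real functions $r_j,w_j$ of a parameter $\tau$ such that
$$\gamma_j'=r_jT_j,\qquad T_j'=w_jn_j-w_{j-1}n_{j-1}\qquad(0\le j\le N).\tag{7}$$
Here $n_j:=\gamma_{j+1}-\gamma_j$ for $j<N$, $n_N:=e_3$, $r_0:=1$, and terms containing $w_{-1}$ are zero.

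**Lemma 3.** *Near $\tau=0$, system (7) has an analytic solution with $\gamma_j(0)=je_3$, $T_j(0)=h_j$, and $w_j(0)=1$, such that $|T_j|=|n_j|=1$ and*
$$T_j\cdot n_j=0\quad(0\le j\le N),\qquad T_j\cdot n_{j-1}=0\quad(1\le j\le N).\tag{8}$$

*Proof.* Require the derivatives along (7) of the products in (8) to vanish. This gives $2N+1$ linear equations for $r_1,\dots,r_N,w_0,\dots,w_N$, with coefficients polynomial in the $\gamma_j$ and $T_j$. At the initial point they read
$$\begin{aligned}w_j-w_{j-1}&=r_j-c_jr_{j+1}&&(0\le j<N),\\ w_N-w_{N-1}&=0,\\ w_j-w_{j-1}&=c_{j-1}r_{j-1}-r_j&&(1\le j\le N).\end{aligned}$$
For odd $j<N$ they give $2r_j=r_{j+1}$ and $2r_{j+1}=r_j$. They also give $r_N=0$. So their only solution is $r_1=\dots=r_N=0$, $w_0=\dots=w_N=1$.

The matrix of the system is therefore invertible near the initial point, and the $r_j,w_j$ are analytic functions of the $\gamma_j,T_j$. Now (7) is an analytic differential equation, and we take its solution. The products in (8) are constant, hence zero. By (7) and (8), $|T_j|^2$ and $|n_j|^2$ are constant too. $\square$

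Introduce the coordinates
$$X_j:=\gamma_j\cdot h_j,\quad Y_j:=\gamma_j\cdot h_j^\perp,\quad T_j=\alpha_jh_j+\theta_jh_j^\perp+\zeta_je_3,\quad\chi_j:=n_j\cdot e_3 .$$
At $\tau=0$ we have $\alpha_j=\chi_j=1$, while $X_j,Y_j,\theta_j,\zeta_j$ vanish. Let $\operatorname{ord}F$ be the order of vanishing of an analytic function at $0$. Write $F\approx\tau^q$ if $F=C\tau^q+O(\tau^{q+1})$ with $C>0$. Put $a_i:=2^{i+1}-1$, so that $a_0=1$ and $a_i=2a_{i-1}+1$.

**Lemma 4.** *We have*
$$X_j\approx\tau^{a_{\lceil j/2\rceil}}\quad(0\le j\le N),\qquad\theta_{2i-1}\approx\tau^{2^i}\quad(1\le i\le k).$$
*For small $\tau>0$, all $r_j$ are positive and all $T_j$ have nonnegative coordinates.*

*Proof.* In coordinates, the relations (8) become
$$\chi_{j-1}\zeta_j+\alpha_jX_j=\theta_jX_{j-1}+\alpha_jY_{j-1}-\theta_jY_j\qquad(j\text{ odd}),\tag{9}$$
$$\chi_j\zeta_q+\alpha_q(X_{j+1}-X_j)=\theta_q(Y_j-Y_{j+1})\qquad(j<N\text{ odd};\ q=j,j+1),\tag{10}$$
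$$\chi_j\zeta_j-\alpha_jX_j=\theta_j(Y_j-X_{j+1})-\alpha_jY_{j+1}\qquad(j\text{ even}),\tag{11}$$
together with $\zeta_N=0$. With $Y_{N+1}:=Y_N$, system (7) gives
$$\theta_j'=w_{j-1}(X_{j-1}-Y_j)+w_j(Y_{j+1}-Y_j)\qquad(j\text{ odd}),\tag{12}$$
$$\theta_j'=w_j(X_{j+1}-Y_j)+w_{j-1}(Y_{j-1}-Y_j)\qquad(j\text{ even}).\tag{13}$$
Since $X_j'=\alpha_jr_j$ and $Y_j'=\theta_jr_j$, we also have
$$\operatorname{ord}Y_j=\operatorname{ord}\theta_j+\operatorname{ord}X_j.\tag{14}$$

For $1\le i<k$, call *block $i$* the four equations given by (9) and (10) with $j=2i-1$ and by (11) with $j=2i$. Their left-hand sides are linear in $(\zeta_{2i-1},\zeta_{2i},X_{2i-1},X_{2i})$, and at $\tau=0$ the matrix is
$$\begin{pmatrix}1&0&1&0\\1&0&-1&1\\0&1&-1&1\\0&1&0&-1\end{pmatrix}.$$
It is invertible, and its inverse sends $(1,0,0,0)$ to $\frac13(1,1,2,1)$. *Block $k$* is the single equation (9) with $j=N$, whose left-hand side is $\alpha_NX_N$.

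*Step 1: lower bounds for the orders.* For an integer $\mu\ge1$ put $\mu_i:=\min(\mu,a_i)$, which is nondecreasing in $i$. We show by induction on $\mu$ that $\operatorname{ord}X_j\ge\mu_{\lceil j/2\rceil}$ for all $j$. This is clear for $\mu=1$, and for $j=0$.

Assume it for $\mu$. By (14), $\operatorname{ord}Y_j\ge\mu_{\lceil j/2\rceil}+1$. Then (12), (13), and (14) give
$$\operatorname{ord}\theta_{2i-1}\ge\mu_{i-1}+1,\qquad\operatorname{ord}\theta_{2i-2}\ge\mu_{i-1}+1,\qquad\operatorname{ord}Y_{2i-2}\ge2\mu_{i-1}+1$$
for $1\le i\le k$. On the right-hand sides of block $i$, the terms $\theta_{2i-1}X_{2i-2}$ and $\alpha_{2i-1}Y_{2i-2}$ thus have order at least $2\mu_{i-1}+1$. Every other term has order at least $\mu_i+1$. Both numbers are at least $\min(\mu+1,a_i)$. Inverting the block completes the induction.

Taking $\mu$ large, we obtain $\operatorname{ord}X_j\ge a_{\lceil j/2\rceil}$ and $\operatorname{ord}Y_j>a_{\lceil j/2\rceil}$.

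*Step 2: the leading terms.* Since $a_i>a_{i-1}$, equation (13) now gives $\operatorname{ord}\theta_{2i-2}\ge a_{i-1}+2$. Hence $\operatorname{ord}Y_{2i-2}\ge2a_{i-1}+2>a_i$. So every term on the right of block $i$, except $\theta_{2i-1}X_{2i-2}$, has order greater than $a_i$.

We have $X_0\approx\tau$. Suppose that $X_{2i-2}\approx\tau^{a_{i-1}}$. By (12), $\theta_{2i-1}\approx\tau^{a_{i-1}+1}=\tau^{2^i}$, and so $\theta_{2i-1}X_{2i-2}\approx\tau^{a_i}$. Solving block $i$, we find that each of its unknowns is $\approx\tau^{a_i}$. By induction on $i$, the first assertion follows.

*Step 3: the remaining signs.* For small $\tau>0$ we now know that $r_j=X_j'/\alpha_j>0$ for all $j$, that $\zeta_j\ge0$ for $j\ge1$, and that $\theta_j,Y_j>0$ for odd $j$. Equation (11) gives $\zeta_0\approx\tau$. For even $j$, write (13) as
$$\theta_j'+(w_j+w_{j-1})Y_j=w_jX_{j+1}+w_{j-1}Y_{j-1}.$$
The right-hand side is positive for small $\tau>0$. By (14), $\theta_j$ is then not identically zero, and $Y_j$ has higher order than $\theta_j'$. Hence $\theta_j'>0$, and so $\theta_j>0$, for small $\tau>0$. $\square$

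These signs will keep the curves apart. The argument is the usual monotonicity argument of one-dimensional optimal transport.

**Lemma 5.** *Let $P,Q:\mathbf R\to\mathbf R^3$ be $C^1$ curves of unit speed, straight outside $[0,\ell]$ and $[0,\ell']$, respectively. Assume that $P'(s)\cdot Q'(t)\ge0$ for all $s,t$. Assume also that, for an increasing homeomorphism $\vartheta:[0,\ell]\to[0,\ell']$, the vector $Q(\vartheta(s))-P(s)$ has unit length and is orthogonal to $P'(s)$ and $Q'(\vartheta(s))$. Then $|P(s)-Q(t)|\ge1$ for all $s,t$.*

*Proof.* Put $D(s,t):=\frac12|P(s)-Q(t)|^2$. The derivative $D_s=(P(s)-Q(t))\cdot P'(s)$ is nonincreasing in $t$. Moreover,
$$D_s(s,0)=s\ \ (s\le0),\qquad D_s(s,\vartheta(s))=0\ \ (0\le s\le\ell),\qquad D_s(s,\ell')=s-\ell\ \ (s\ge\ell).$$
If $t=\vartheta(s_0)$, it follows that $D_s(s,t)\le0$ for $s\le s_0$ and $D_s(s,t)\ge0$ for $s\ge s_0$. Thus $D\ge1/2$ whenever $t\in[0,\ell']$. By symmetry, the same holds whenever $s\in[0,\ell]$.

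If $s<0$ and $t>\ell'$, the same relations give $D(s,t)\ge D(0,t)$. If $s>\ell$ and $t<0$, they give $D(s,t)\ge D(\ell,t)$. In the two remaining quadrants, the points lie on two lines with a common perpendicular of length one. $\square$

## 5. APPLICATION TO THE GEHRING LINK PROBLEM WITH FIXED ENDS

A *system* is a finite family of rectifiable curves $\Gamma_j:[0,\ell_j]\to\mathbf R^3$, parametrized by arclength, with tangents $T_j$. It is *admissible* if points of different curves have distance at least one. A *strut* is a pair $\{x,y\}$ of points of different curves with $|x-y|=1$.

Following [3], an admissible system is *balanced* if there is a finite nonnegative measure $\nu$ on the struts such that
$$\sum_j\int_0^{\ell_j}T_j\cdot\dot\xi_j\,ds=\int(y-x)\cdot(\xi(y)-\xi(x))\,d\nu\tag{15}$$
for every Lipschitz vector field $\xi$ along the system that vanishes at the ends. This is the multiplier condition that characterizes strong criticality in [3].

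A balanced system is a coercive extremal of a problem $(\mathscr P)$ on $[0,1]$. Take the states $x_j(t)=\Gamma_j(\ell_jt)$ with $\dot x_j=u_j$, the running cost $\sum_j|u_j|^2/(2\ell_j)$, and the constraints $\frac12(1-|x_i(s_1)-x_j(s_2)|^2)\le0$ for $i<j$. With cost multiplier $1$ and $p_j(t)=-T_j(\ell_jt)$, relation (15) gives (1), and (2) is immediate. Theorem 1 therefore applies and gives tangents in $C^{1/2}$. Our main result shows that this exponent is the best possible.

**Theorem 3.** *For every integer $k\ge1$ there is an admissible system of $4k$ embedded $C^1$ arcs in $\mathbf R^3$ with the following properties.*

- *(a) The system is balanced.*
- *(b) Every other admissible system whose curves have the same respective end points has greater total length.*
- *(c) There is a Lipschitz field $\xi$, vanishing at the ends, such that $(y-x)\cdot(\xi(y)-\xi(x))>0$ for every strut.*
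- *(d) For one of the arcs there are an interior parameter $s_0$ and a constant $C>0$ such that*
$$|T(s_0+s)-T(s_0)|=(C+o(1))\,s^{2^k/(2^{k+1}-1)}\qquad(s\to0+).$$

*Consequently, $1/2$ is the largest $\beta$ such that every balanced system is of class $C^{1,\beta}$.*

*Remarks.* 1. For $k=1$ we recover the exponent $2/3$ of the clasp. For $k=2$, eight arcs already give $4/7$. By the Sobolev embedding, for each $q>2$ one of these systems has curvature not in $L^q$.

2. Property (c) is the Mangasarian–Fromovitz condition. It shows that the singularity is not caused by arcs jammed by their fixed ends.

3. The ends of the clasp in [3] slide in planes. The proof below gives (15) also for fields that are merely orthogonal to the tangents at the ends. So our systems remain balanced when their ends slide in the normal planes.

4. The number of arcs grows with $k$, and the arcs are not closed. We do not know whether one finite balanced system can exclude all exponents above $1/2$, or whether a closed balanced link can be rougher than $C^{1,2/3}$.

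*Proof of Theorem 3.* Take the curves of Lemma 3 on an interval $[0,\delta]$ so short that $w_j>0$ and the sign conclusions of Lemma 4 hold on $]0,\delta]$. We shall decrease $\delta$ finitely many times.

Since $\zeta_N=0$, the curve $\gamma_N$ lies at height $N$. For $N<j\le2N+1$, let $\gamma_j$ be the mirror image of $\gamma_{2N+1-j}$ in the horizontal plane of height $N+\frac12$. Let $T_j$ be its unit tangent, and put $r_j:=r_{2N+1-j}$ and $w_j:=w_{2N-j}$. Then $\gamma_{N+1}-\gamma_N=e_3$. Hence (7) holds for $0\le j\le2N+1$, with $n_j=\gamma_{j+1}-\gamma_j$ and $w_{-1}=w_{2N+1}=0$.

The arclength $\int_0^\tau r_j$ is strictly increasing and $T_j$ is continuous. So $\gamma_j$, parametrized by arclength, is a $C^1$ curve with tangent $T_j$. Let $\Gamma_j$ be this curve, prolonged along its tangent at each end by a segment of length $j+1$. This gives $2N+2=4k$ arcs.

As $\delta\to0$, the arc $\Gamma_j$ converges in $C^1$ to a horizontal segment with centre $je_3$ and half-length $j+1$. We denote its direction by $h_j$ for all $j$. For small $\delta$ we have $T_j\cdot h_j\ge1/2$, so the arcs are embedded.

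*Admissibility.* If $|i-j|\ge2$, the distance between $\Gamma_i$ and $\Gamma_j$ exceeds one for small $\delta$. The arcs $\Gamma_N$ and $\Gamma_{N+1}$ lie in parallel planes at distance one. For $j<N$, all tangents of $\Gamma_j$ and $\Gamma_{j+1}$ have nonnegative coordinates by Lemma 4. By Lemma 3, matching the points with equal $\tau$ gives the other hypothesis of Lemma 5. Thus these two arcs have distance at least one, even when prolonged indefinitely. The remaining pairs follow by reflection.

*Proof of (a).* Let $\nu$ be the sum, over $0\le j\le2N$, of the images of $w_j\,d\tau$ under $\tau\mapsto\{\gamma_j(\tau),\gamma_{j+1}(\tau)\}$. Integration by parts and (7) give
$$\sum_j\int T_j\cdot\dot\xi_j\,ds=-\sum_j\int_0^\delta\xi(\gamma_j)\cdot T_j'\,d\tau=\sum_{j=0}^{2N}\int_0^\delta w_j\,n_j\cdot\bigl(\xi(\gamma_{j+1})-\xi(\gamma_j)\bigr)\,d\tau,$$
which is (15).

*Proof of (b).* As $\delta\to0$, the total length $\Lambda:=\sum\ell_j$ stays bounded and the mass $\|\nu\|$ tends to zero. We may thus assume that $36\Lambda\|\nu\|<1$.

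Consider an admissible system $(\tilde\Gamma_j)$ with the same ends and with lengths $L_j$ satisfying $\sum L_j\le\Lambda$. Parametrize $\tilde\Gamma_j$ on $[0,\ell_j]$ with velocity $\lambda_jU_j$, where $\lambda_j:=L_j/\ell_j$ and $|U_j|=1$. Put
$$\xi_j:=\tilde\Gamma_j-\Gamma_j,\qquad R_j:=\frac{\lambda_j}2\int_0^{\ell_j}|U_j-T_j|^2ds .$$
Then $L_j-\ell_j=R_j+\int T_j\cdot\dot\xi_j\,ds$. For a strut $\{x,y\}$, admissibility of $(\tilde\Gamma_j)$ gives
$$(y-x)\cdot(\xi(y)-\xi(x))\ge-\tfrac12|\xi(y)-\xi(x)|^2\ge-2\|\xi\|_\infty^2 .$$
By (15),
$$0\ge\sum_j(L_j-\ell_j)\ge\sum_jR_j-2\|\nu\|\,\|\xi\|_\infty^2.\tag{16}$$

The derivative $\dot\xi_j=\lambda_j(U_j-T_j)+(\lambda_j-1)T_j$ has integral zero. Taking the scalar product with $h_j$, we get $|\lambda_j-1|\ell_j\le2\lambda_j\int|U_j-T_j|$. Therefore
$$\|\xi_j\|_\infty^2\le\Bigl(3\lambda_j\int|U_j-T_j|\Bigr)^2\le18L_jR_j\le18\Lambda R_j .$$
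Now (16) yields $0\ge(1-36\Lambda\|\nu\|)\sum R_j$. Hence every $R_j$ vanishes, and $\xi=0$.

*Proof of (c).* For small $\delta$, every strut joins some $x\in\Gamma_j$ to some $y\in\Gamma_{j+1}$, and $(y-x)\cdot e_3>0$. The ends of the limiting segment with index $j+1$ have distance at least $\sqrt2$ from the one with index $j$. So, for small $\delta$, the points of $\Gamma_{j+1}$ joined to $\Gamma_j$ by a strut form a compact set containing neither end.

Choose Lipschitz functions $\psi_j$ on $\Gamma_j$ with $0\le\psi_j\le j$ that vanish at the ends and equal $j$ at all points joined to $\Gamma_{j-1}$. The field $\xi_j:=\psi_je_3$ has the required property, since $\psi_{j+1}(y)-\psi_j(x)\ge1$ on every strut.

*Proof of (d).* The point $\gamma_N(0)$ is interior to $\Gamma_N$. By Lemma 4, the arclength from it to $\gamma_N(\tau)$ satisfies
$$s=\int_0^\tau r_N\approx\tau^{2^{k+1}-1}.$$
Since $\zeta_N=0$, we have $|T_N(\tau)-T_N(0)|=(1+o(1))\,\theta_N(\tau)$, and $\theta_N\approx\tau^{2^k}$. Eliminating $\tau$ gives (d).

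The exponents in (d) decrease to $1/2$. Together with Theorem 1, this proves the last assertion. $\square$
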